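# A WEIGHTED POSITIVE ALGORITHM FOR THE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the convergence theorem of Monteiro, Pang, and Wang for their positive algorithm, an interior-point method for the nonlinear complementarity problem (NCP) with a continuously differentiable function. We first prove that the residual of the unmodified algorithm is always bounded, a point they left open. For an $s$-regular function it tends to zero, provided that the residual has bounded level sets or the function is affine. We then place state-dependent weights in the merit function and add restarts and a coordinate search. The new method keeps its iterates positive and solves only positive definite linear systems. If some level set above the starting residual is bounded, it drives the residual to zero under a condition strictly weaker than both $s$-regularity and Fischer–Burmeister regularity of the function. It suffices that each nonsolution in that level set be $s$-regular, or have a neighborhood of Fischer–Burmeister regular points, or have a neighborhood on which the active block of the Jacobian is a $P_0$-matrix. The alternative that holds may change from point to point.

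**Key words.** complementarity problems, interior-point methods, merit functions, regularity conditions

**AMS subject classifications.** 90C30, 90C33, 90C51

## 1. Introduction

Descent methods for nonmonotone complementarity problems need a regularity condition to ensure that their limit points are solutions. For the merit function $\theta(x)=\frac12\|\min(x,f(x))\|^2$ on the nonnegative orthant, the classical condition is the $s$-regularity of Pang and Gabriel [17]. Monteiro, Pang, and Wang [15] built an interior-point method on $\theta$, the positive algorithm. Their main theorem [15, Thm. 5.9] states that all its accumulation points are solutions when $f$ is $s$-regular. They noted that it does not guarantee an accumulation point: even with bounded level sets, they could not exclude $\theta(x^k)\to\infty$.

Later work concentrated on the Fischer–Burmeister (FB) merit function. Its stationary points are solutions under a $P_0$ assumption [7] and, more generally, under FB regularity [3], [6, §9.1]; see also Moré [16]. Feasible and strictly feasible FB methods appear in [8] and [11]. Recent methods include polyhedral Newton-min algorithms on all of $\mathbb R^n$ [4] and a projected-gradient scheme that solves linear problems with a $P$-matrix [19]. FB regularity has not superseded $s$-regularity, since neither implies the other. The function $-x$ is $s$-regular but is FB regular at no $x>0$. The monotone function $1+(x-2)^3$ is FB regular but is not $s$-regular at $x=2$.

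Our first objective is to settle the question left in [15]. For the unmodified algorithm, $\theta(x^k)$ always has an explicit upper bound. If $f$ is $s$-regular and either the level sets of $\theta$ are bounded or $f$ is affine, the whole sequence approaches the solution set (Theorem 5.1 and Corollary 5.2).

Our main objective is a positive algorithm that needs less than either regularity condition. We weight the $i$th squared residual by a factor that increases with $x_i$ when the residual is positive and decreases with $x_i$ when it is negative. Suppose that some level set of $\theta$ above the starting value is bounded. We show that the resulting method can then fail only by accumulating at a *trap*: a B-stationary nonsolution that is a limit of points where the transposed Jacobian strictly reverses the signs of a weighted active residual. Neither $s$-regular nor FB regular functions have traps, and Example 6.1 is trap-free although it belongs to neither class. The main result is Theorem 5.6.

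Several ingredients are borrowed. The potential function, linear system, and line search come from [15], and the sign argument from [3], [7], and [16]. Kanzow and Kleinmichel [12] studied a different family of merit functions that degenerates to the minimum function. Restarting on a perturbed problem follows Billups and Ferris [1], and the coordinate search is standard in direct search [14]. Methods that reach B-stationary points under complementarity structure are known [13]. The sequential form of our condition is modeled on Hestenes' quasinormality [9]. To our knowledge, the weights, the trap condition, and the resulting convergence theorems are new.

## 2. Preliminaries

Throughout, $f$ maps an open set containing $\mathbb R^n_+$ into $\mathbb R^n$ and is continuously differentiable. We write $S$ for the solution set of

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$

The matrix $\nabla f(x)$ has columns $\nabla f_i(x)$. The vector of ones is $e$, the coordinate vectors are $e^i$, and $t^\pm=\max(\pm t,0)$. Put

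$$H(x)=\min(x,f(x)),\qquad \theta(x)=\tfrac12\|H(x)\|^2,\qquad L_t=\{x\ge0:\theta(x)\le t\}.$$

A *nonsolution* is a vector $x\ge0$ with $\theta(x)>0$.

Let $I_x(x)$, $I_e(x)$, and $I_f(x)$ contain the indices with $x_i<f_i(x)$, $x_i=f_i(x)$, and $x_i>f_i(x)$, respectively. An index set $\alpha$ is *active* at $x$ if $I_f(x)\subseteq\alpha\subseteq I_f(x)\cup I_e(x)$. A set that is active along a convergent sequence is active at the limit. Define

$$u_\alpha(x)=\sum_{i\in\alpha}f_i(x)\nabla f_i(x)+\sum_{i\notin\alpha}x_ie^i .$$

For $x\ge0$ and $i\in I_e(x)$, we have $H_i(x)\ge0$ and $H_i'(x,d)=\min(d_i,\nabla f_i(x)^Td)$. Hence the directional derivative of $\theta$ is

$$\theta'(x,d)=\min\{u_\alpha(x)^Td:\ \alpha\text{ active at }x\}.\tag{1}$$

We call $x\ge0$ *weakly stationary* if $\min(x,u_\alpha(x))=0$ for some active $\alpha$, and *B-stationary* if this holds for every active $\alpha$. By (1), B-stationarity means that $\theta'(x,d)\ge0$ for every feasible direction $d$ of $\mathbb R^n_+$ at $x$.

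**Definition** [15], [17]. A vector $x\ge0$ is *$s$-regular* if some $d$ satisfies

$$\begin{array}{ll}
x_i+d_i=0 &\text{if } i\in I_x(x)\text{ or }x_i=f_i(x)=0,\\
f_i(x)+\nabla f_i(x)^Td=0&\text{if } i\in I_f(x),\ x_i>0,\\
x_i+d_i\ge0,\quad f_i(x)+\nabla f_i(x)^Td\ge0&\text{if } i\in I_f(x),\ x_i=0,\\
x_i+d_i\le0,\quad f_i(x)+\nabla f_i(x)^Td\le0&\text{if } i\in I_e(x),\ x_i>0.
\end{array}$$

The function $f$ is $s$-regular if every $x\ge0$ is.

Part (a) of the next lemma is essentially contained in [15, Lem. 5.6].

**Lemma 2.1.** *Let $x\ge0$.*

(a) *If $x$ is $s$-regular and weakly stationary, then $x\in S$.*

(b) *If $\theta(x+se^i)\ge\theta(x)$ for all $i$ and all $s\in\{\pm2^{-l}:l=0,1,\dots\}$ with $x_i+s>0$, then $x$ is B-stationary.*

*Proof.* (a) The vector $d$ in the definition has $d_i\ge0$ whenever $x_i=0$. So $u_\alpha(x)^Td\ge0$ for some active $\alpha$. In each of the four cases, the $i$th term of $u_\alpha(x)^Td$ is at most $-H_i(x)^2$. Thus $0\le-2\theta(x)$.

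(b) Letting $l\to\infty$ gives $\theta'(x,e^i)\ge0$ for all $i$, and $\theta'(x,-e^i)\ge0$ when $x_i>0$. By (1), every active $\alpha$ has $u_\alpha(x)\ge0$, with $[u_\alpha(x)]_i=0$ when $x_i>0$. □

A nonsolution $x$ is *FB regular* if, for every $z$ with $\operatorname{sign}z_i=\operatorname{sign}H_i(x)$ for all $i$, some index $i$ satisfies

$$H_i(x)\ne0,\qquad H_i(x)[\nabla f(x)z]_i\ge0 .$$

The usual formulation [6, §9.1] asks instead for a vector $p\ne0$ that vanishes where $H(x)$ does and satisfies $p_iH_i(x)\ge0$ for all $i$ and $p^T\nabla f(x)z\ge0$. The two are equivalent, because such a $p$ can be taken to be a signed coordinate vector. We call $f$ FB regular if every nonsolution is.

Finally, the *active block* $G(y)$ is the principal submatrix of $\nabla f(y)$ indexed by $\{i:f_i(y)\le y_i,\ f_i(y)\ne0\}$. We shall use the following condition on a point $x$.

**(P)** For all $y\ge0$ near $x$, the block $G(y)$ is empty or a $P_0$-matrix.

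Recall that $G$ is a $P_0$-matrix if and only if every $z\neq0$ has an index with $z_i\ne0$ and $z_i(Gz)_i\ge0$ [2, §3.4].

## 3. Some weighted functions

For $\mu\in[0,1]$, $a>-1$, and $b\in\mathbb R$, let

$$h_\mu(a,b)=\frac12\Big(1+\frac{\mu a}{1+a}\Big)(b^+)^2+\frac12\Big(1+\frac{\mu}{1+a}\Big)(b^-)^2 .$$

The weighted merit function is $\theta_\mu(x)=\sum_ih_\mu(x_i,H_i(x))$. On $\mathbb R^n_+$ it is nondecreasing in $\mu$, and

$$\theta\le\theta_\mu\le(1+\mu)\theta.\tag{2}$$

With each index set $\alpha$ we associate the piece

$$\theta_{\mu,\alpha}(x)=\sum_{i\in\alpha}h_\mu(x_i,f_i(x))+\sum_{i\notin\alpha}\big[h_\mu(x_i,x_i)+h_\mu(x_i,-f_i(x)^-)\big].$$

Each piece is continuously differentiable, and its gradient is jointly continuous in $(\mu,x)$.

**Proposition 3.1.** *Let $x\ge0$. Then $\theta_\mu(x)\le\theta_{\mu,\alpha}(x)$ for every $\alpha$. If $\alpha$ is active at $x$, equality holds and*

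$$\nabla\theta_{\mu,\alpha}(x)=v+\nabla f(x)z,\tag{3}$$

*where, with $H_i=H_i(x)$ and certain numbers $\omega_i\in[1,1+\mu]$,*

$$\begin{array}{lll}
z_i=\omega_iH_i,& v_i=\dfrac{\mu H_i|H_i|}{2(1+x_i)^2}&(i\in\alpha),\\[3mm]
z_i=0,& v_i=\dfrac{\mu H_i|H_i|}{2(1+x_i)^2}+\omega_iH_i&(i\notin\alpha).
\end{array}\tag{4}$$

*In particular, $\nabla\theta_{0,\alpha}(x)=u_\alpha(x)$ for active $\alpha$.*

*Proof.* If $f_i(x)<0$, the $i$th term of $\theta_\mu$ is $h_\mu(x_i,f_i(x))$, and both forms of the $i$th term of $\theta_{\mu,\alpha}$ are at least this large. If $f_i(x)\ge0$, the $i$th term of $\theta_\mu$ is the smaller of $h_\mu(x_i,x_i)$ and $h_\mu(x_i,f_i(x))$. This proves the inequality, and equality for active $\alpha$.

For $a\ge0$ we have $\partial_ah_\mu=\mu b|b|/(2(1+a)^2)$ and $\partial_bh_\mu=\omega b$ with $\omega\in[1,1+\mu]$. If $\alpha$ is active and $i\notin\alpha$, then $f_i(x)\ge0$, so the term containing $f_i^-$ has zero gradient at $x$. The chain rule gives (3) and (4). □

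When $\mu>0$, each $v_i$ has the sign of $H_i$, while $z$ still vanishes outside $\alpha$. This combination leads to the following notion.

**Definition.** A nonsolution $y$ is *$\mu$-reversing* if there are an active set $\alpha$ at $y$ and numbers $\omega_i\in[1,1+\mu]$ such that $z=\sum_{i\in\alpha}\omega_iH_i(y)e^i$ satisfies

$$H_i(y)[\nabla f(y)z]_i<0\qquad\text{whenever }H_i(y)\ne0.\tag{5}$$

**Proposition 3.2.** *Let $\mu>0$, and let $\alpha$ be active at a nonsolution $y$. If $\min(y,\nabla\theta_{\mu,\alpha}(y))=0$, then $y$ is $\mu$-reversing.*

*Proof.* Use (3). If $H_i(y)>0$, then $y_i>0$, so $[\nabla f(y)z]_i=-v_i<0$. If $H_i(y)<0$, then $[\nabla f(y)z]_i\ge-v_i>0$. □

We next insert $\theta_\mu$ into the potential function of [15]. Fix $\zeta>n$, put $\kappa=\zeta-n$, and let $\Omega=\{x>0:\theta(x)>0\}$. For $c>0$ and $x\in\Omega$, define

$$\psi_{\mu,c}(x)=c\log\theta_\mu(x)+\zeta\log(\theta_\mu(x)+e^Tx)-\sum_i\log x_i,$$

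$$D_\mu(x)=\kappa\log\frac{\theta_\mu(x)+e^Tx}{\theta_\mu(x)}+\sum_i\log\frac{\theta_\mu(x)+e^Tx}{x_i}\ \ge0 .$$

The normalized potential is

$$V_{\mu,c}(x)=\frac{\psi_{\mu,c}(x)}{c+\kappa}=\log\theta_\mu(x)+\frac{D_\mu(x)}{c+\kappa}\ \ge\ \log\theta(x).\tag{6}$$

The first expression shows that $V_{\mu,c}$ is nondecreasing in $\mu$. The second shows that it is nonincreasing in $c$, which will control the iterates across penalty updates.

Write $g_\mu(x)=\nabla\theta_{\mu,\alpha}(x)$ with $\alpha=I_f(x)$, and let $x^{-1}$ have components $1/x_i$. Set

$$w_{\mu,c}(x)=\frac{c}{\theta_\mu(x)}\,g_\mu(x)+\frac{\zeta}{\theta_\mu(x)+e^Tx}\,(g_\mu(x)+e)-x^{-1}.$$

**Proposition 3.3.** *If $x\in\Omega$ and $\|w_{\mu,c}(x)\|\le\delta$, then*

$$\|\min(x,g_\mu(x))\|_\infty\le\frac{\delta\theta_\mu(x)+\zeta}{c}+\Big(\frac{\theta_\mu(x)}c\Big)^{1/2}.$$

*Proof.* Omit the argument $x$ and put $\lambda=c/\theta_\mu+\zeta/(\theta_\mu+e^Tx)\ge c/\theta_\mu$. Then

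$$\lambda g_\mu=w_{\mu,c}+x^{-1}-\frac{\zeta e}{\theta_\mu+e^Tx}.$$

Hence $[g_\mu]_i$ differs from $1/(\lambda x_i)$ by at most $(\delta+\zeta/\theta_\mu)/\lambda\le(\delta\theta_\mu+\zeta)/c$. Since $0<\min(x_i,1/(\lambda x_i))\le\lambda^{-1/2}$, the estimate follows. □

## 4. The weighted positive algorithm

Fix $\delta>0$ and $\sigma,\eta,\rho\in(0,1)$. Let $A(x)$ have $i$th column $\nabla f_i(x)$ for $i\in I_f(x)$ and $e^i$ otherwise, and let $X=\operatorname{diag}(x)$. The following step is that of [15], applied to $\psi=\psi_{\mu,c}$.

**Basic step.** Given $x\in\Omega$ with $w=w_{\mu,c}(x)$ and $\|w\|>\delta$, solve

$$(A(x)A(x)^T+X^{-2})d=-w.\tag{7}$$

Let $\tau^0=\sup\{\tau:x+\tau d\ge0\}$. Put $\hat\tau=\eta\tau^0$ if $\tau^0<\infty$, and $\hat\tau=1/\|d\|$ otherwise. Move to $x+\tau d$, where $\tau$ is the first of $\hat\tau,\rho\hat\tau,\rho^2\hat\tau,\dots$ satisfying

$$\psi(x+\tau d)-\psi(x)<\sigma\tau w^Td.\tag{8}$$

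All trial points are positive. If one of them is a solution, the computation stops there.

The next lemma extends [15, Thm. 5.1] to the weighted functions.

**Lemma 4.1.** *The basic step is well defined. If basic steps with fixed $(\mu,c)$ generate an infinite sequence $\{x^k\}$, then $\theta(x^k)\to0$.*

*Proof.* Let $K\subset\Omega$ be compact, and consider a step from $x\in K$. The eigenvalues of the matrix in (7) lie in an interval $[m_1,m_2]\subset(0,\infty)$ depending only on $K$. Hence $\|d\|\ge\delta/m_2$, and

$$w^Td\le-m_1\|d\|^2\le-\nu\|d\|,\qquad \nu=m_1\delta/m_2 .$$

Let $\psi_\alpha$ be obtained from $\psi$ by replacing $\theta_\mu$ with $\theta_{\mu,\alpha}$. These finitely many functions are continuously differentiable on the open set $\Omega$. By Proposition 3.1, $\psi\le\psi_\alpha$, and for $\alpha=I_f(x)$ we have $\psi_\alpha(x)=\psi(x)$ and $\nabla\psi_\alpha(x)=w$. Uniform continuity of the gradients near $K$ gives $r>0$ such that, for $x\in K$ and $0<\|p\|\le r$,

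$$x+p\in\Omega,\qquad \psi(x+p)-\psi(x)<w^Tp+(1-\sigma)\nu\|p\| .$$

Thus (8) holds whenever $0<\tau\|d\|\le r$. The first trial step has length at least $\min(1,\eta r)$. The step is therefore well defined, and it lowers $\psi$ by at least $\sigma\nu\min(1,\eta r,\rho r)$.

Now fix $\varepsilon>0$ and take $K=\{x\in\Omega:\theta_\mu(x)\ge\varepsilon,\ \psi(x)\le\psi(x^0)\}$. On this set,

$$\psi(x)\ge c\log\varepsilon+\kappa\log(e^Tx),\qquad \psi(x)\ge(c+\zeta)\log\varepsilon-\sum_i\log x_i .$$

The first inequality bounds the components of $x$ from above. The second then bounds them away from zero. So $K$ is compact, and $\psi$ is bounded below on it. Since $\psi(x^k)$ decreases, and falls by a fixed amount whenever $x^k\in K$, only finitely many iterates lie in $K$. □

We use the basic step in two ways. The first is a single run, governed by one of the rules

$$\text{(U)}\quad\mu(c)=0,\qquad\qquad\text{(W)}\quad\mu(c)=1/\log(3+c).$$

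**Algorithm I.**

**Step 0.** (Initialization) Choose $x^0\in\Omega$ and $c_0>0$. Set $k=0$.

**Step 1.** (Penalty update or descent) Put $\mu_k=\mu(c_k)$. If $\|w_{\mu_k,c_k}(x^k)\|\le\delta$, set $c_{k+1}=2c_k$ and $x^{k+1}=x^k$. Otherwise keep $c_{k+1}=c_k$ and obtain $x^{k+1}$ by a basic step with $(\mu_k,c_k)$. Increase $k$ by one and repeat.

With rule (U), this is the positive algorithm of [15].

The second version returns to each weight $1,\frac12,\frac14,\dots$ infinitely often and restarts from a stored best point.

**Algorithm II.**

**Step 0.** (Initialization) Choose $x^0\in\Omega$. Set $j=1$.

**Step 1.** (Parameters) Let $1/\mu_j$ be the largest power of two dividing $j$. Put $c_j=j\,(1+D_{\mu_j}(x^{j-1}))$.

**Step 2.** (Descent) Starting from $x^{j-1}$, take basic steps with $(\mu_j,c_j)$ until the current point $y$ satisfies $\theta(y)\le\frac12\theta(x^{j-1})$ or $\|w_{\mu_j,c_j}(y)\|\le\delta$. Call this point $y^j$.

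**Step 3.** (Coordinate search) Let $x^j$ minimize $\theta$ over $x^{j-1}$, $y^j$, and the positive vectors among

$$x^{j-1}\pm2^{-l}e^i,\qquad y^j\pm2^{-l}e^i\qquad(1\le i\le n,\ \ l=0,\dots,\lfloor\log_2j\rfloor).$$

**Step 4.** (Termination check) Stop if $\theta(x^j)=0$. Otherwise increase $j$ by one and return to Step 1.

Step 2 is finite by Lemma 4.1. Step 3 needs at most $4n(1+\log_2j)$ evaluations of $f$ and no derivatives.

## 5. Convergence analysis

Both algorithms stop only at solutions, so we consider infinite runs. We treat the single run first, then the restarted method, and finally the functions that the latter can handle.

**A single run.** For Algorithm I, let $\mathcal K=\{k:c_{k+1}=2c_k\}$ and

$$t_0=\exp V_{\mu_0,c_0}(x^0).$$

By (6), $t_0$ is arbitrarily close to $\theta(x^0)$ when $c_0$ is large.

**Theorem 5.1.** *Under either rule, Algorithm I satisfies $\theta(x^k)\le t_0$ for all $k$. If $\theta^*=\limsup_k\theta(x^k)$ is positive, then $\mathcal K$ is infinite and, along $\mathcal K$,*

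$$\theta(x^k)\to\theta^*,\qquad \varepsilon_k:=\|\min(x^k,g_{\mu_k}(x^k))\|_\infty=O(c_k^{-1/2}).\tag{9}$$

*In that case every accumulation point of $\{x^k\}_{k\in\mathcal K}$ is a weakly stationary nonsolution.*

*Proof.* Put $V_k=V_{\mu_k,c_k}(x^k)$. A basic step decreases $V_k$. An update raises $c$ and does not raise $\mu$, so it cannot increase $V_k$. Hence $\log\theta(x^k)\le V_k\le V_0$, which is the first assertion.

Suppose $\theta^*>0$. By Lemma 4.1, $\mathcal K$ is infinite, so $c_k\to\infty$ and $\mu_k\to0$. Also, $V_k$ decreases to a finite limit $V_\infty\ge\log\theta^*$. For $k\in\mathcal K$,

$$V_k-V_{k+1}\ge V_{\mu_k,c_k}(x^k)-V_{\mu_k,2c_k}(x^k)=\frac{D_{\mu_k}(x^k)}{c_k+\kappa}\cdot\frac{c_k}{2c_k+\kappa}.$$

The left side tends to zero and the last factor to $\frac12$. By (6), $\log\theta_{\mu_k}(x^k)\to V_\infty$ along $\mathcal K$. By (2), $\log\theta(x^k)$ has the same limit along $\mathcal K$, and therefore $V_\infty=\log\theta^*$. Proposition 3.3 gives the rest of (9).

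Finally, let $x^k\to\bar x$ along a subsequence of $\mathcal K$. We may assume that $I_f(x^k)=\alpha$ is constant. Then $\alpha$ is active at $\bar x$, and (9) and continuity of the gradients give

$$\theta(\bar x)=\theta^*>0,\qquad\min(\bar x,u_\alpha(\bar x))=0.\qquad\square\tag{10}$$

In particular, the possibility $\theta(x^k)\to\infty$ discussed after Theorem 5.9 of [15] never occurs. The next result gives convergence without any change to the algorithm.

**Corollary 5.2.** *Use rule* (U). *Suppose that $L_{t_0}$ contains no weakly stationary nonsolution, as is the case when $f$ is $s$-regular. If $L_{t_0}$ is bounded or $f$ is affine, then $S\ne\emptyset$, $\theta(x^k)\to0$, and $\operatorname{dist}(x^k,S)\to0$.*

*Proof.* The statement about $s$-regularity is Lemma 2.1(a). If $L_{t_0}$ is bounded, the conclusions follow from Theorem 5.1 and compactness.

Let $f$ be affine, so that each $u_\alpha$ is affine, and suppose $\theta^*>0$. Pass to a subsequence of $\mathcal K$ on which $H(x^k)\to H^*$ and the sets $\alpha=I_f(x^k)$ and $\beta=\{i:x_i^k\le[u_\alpha(x^k)]_i\}$ are constant. By (9), $x^k$ satisfies the following linear system with violation tending to zero:

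$$x\ge0,\quad u_\alpha(x)\ge0,\quad x_i=0\ (i\in\beta),\quad[u_\alpha(x)]_i=0\ (i\notin\beta),$$

$$x_i\ge f_i(x)=H_i^*\ (i\in\alpha),\qquad f_i(x)\ge x_i=H_i^*\ (i\notin\alpha).$$

The right-hand sides for which a linear system is consistent form a polyhedral, hence closed, cone. So this system has a solution. It is weakly stationary and has $\theta$-value $\theta^*\in(0,t_0]$, a contradiction. Thus $\theta(x^k)\to0$.

For each $\alpha$ that equals $I_f(x^k)$ infinitely often, consider the system

$$x\ge0,\quad f(x)\ge0,\quad f_i(x)=0\ (i\in\alpha),\quad x_i=0\ (i\notin\alpha).$$

The corresponding iterates violate it by at most $\|H(x^k)\|_\infty\to0$, so it is consistent. Its solutions belong to $S$. By Hoffman's theorem [10], the distance to the solutions of a consistent linear system is at most a constant times the violation. This completes the proof. □

Switching to rule (W) allows $s$-regularity and condition (P) to be mixed.

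**Theorem 5.3.** *Use rule* (W), *and suppose that $L_{t_0}$ is bounded. If every nonsolution in $L_{t_0}$ is $s$-regular or satisfies* (P), *then $S\neq\emptyset$, $\theta(x^k)\to0$, and $\operatorname{dist}(x^k,S)\to0$.*

*Proof.* By compactness it suffices to exclude $\theta^*>0$. In that case, take a subsequence of $\mathcal K$ with $I_f(x^k)=\alpha$ and $x^k\to\bar x$, so that (10) holds. By Lemma 2.1(a), $\bar x$ is not $s$-regular, and so it satisfies (P).

Write $g^k=g_{\mu_k}(x^k)=v^k+\nabla f(x^k)z^k$ as in (3). The limit of $z^k$ is nonzero. Otherwise $u_\alpha(\bar x)=H(\bar x)\le\bar x$, and the second equation in (10) would give $H(\bar x)=0$.

Call a sequence *negligible* if it is $o(\mu_k^p)$ for every $p>0$. By (9) and rule (W), $\varepsilon_k$ is negligible. Pass to a further subsequence once for each index. We obtain $p>0$ and a nonempty set $\gamma\subseteq\alpha$ such that $|z_i^k|\ge\mu_k^p$ for $i\in\gamma$, while $z_i^k$ is negligible for $i\notin\gamma$. Let $\hat z^k$ agree with $z^k$ on $\gamma$ and vanish elsewhere.

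Fix $i\in\gamma$ and put $s_k=\operatorname{sign}z_i^k$. By (4), $|H_i(x^k)|\ge\mu_k^p/2$. As the iterates are bounded, $s_kv_i^k\ge C\mu_k^{2p+1}$ for some $C>0$.

We also have $s_kg_i^k\le\varepsilon_k$ for large $k$. For $s_k=-1$ this follows from $g_i^k\ge\min(x_i^k,g_i^k)\ge-\varepsilon_k$. For $s_k=1$ it follows from $\min(x_i^k,g_i^k)\le\varepsilon_k$ and $x_i^k\ge H_i(x^k)>\varepsilon_k$. Therefore, for large $k$,

$$s_k[\nabla f(x^k)\hat z^k]_i\le\varepsilon_k-C\mu_k^{2p+1}+\|\nabla f(x^k)(z^k-\hat z^k)\|<0 .$$

This holds for every $i\in\gamma$, and $\gamma$ lies in the index set of $G(x^k)$. So $G(x^k)$ is not a $P_0$-matrix, contradicting (P). □

**Restarts.** By revisiting each weight, Algorithm II produces exact stationary points of the weighted pieces in the limit. This permits a weaker hypothesis.

**Definition.** A nonsolution $\bar x$ is a *trap* if it is B-stationary and is the limit of a sequence of $\epsilon_m$-reversing points with $\epsilon_m\to0$.

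**Theorem 5.4.** *In Algorithm II, the sequence $\theta(x^j)$ is nonincreasing. Let $\theta_*$ be its limit.*

(a) *Every accumulation point of $\{x^j\}$ is B-stationary.*

(b) *For each $\mu\in\{1,\frac12,\frac14,\dots\}$, every accumulation point of $\{y^j:\mu_j=\mu\}$ is a solution or is $\mu$-reversing.*

(c) *If $\theta_*>0$ and $L_t$ is bounded for some $t>\theta_*$, then $\{y^j\}$ has an accumulation point $\bar x$ that is a trap with $\theta(\bar x)=\theta_*$.*

*Proof.* Step 3 gives $\theta(x^j)\le\min(\theta(x^{j-1}),\theta(y^j))$. Step 2 does not increase $V_{\mu_j,c_j}$. By (6) and the choice of $c_j$,

$$\log\theta(y^j)\le V_{\mu_j,c_j}(x^{j-1})\le\log\theta_{\mu_j}(x^{j-1})+1/j .$$

With (2), this yields

$$\theta_*\le\theta(y^j)\le(1+\mu_j)\exp(1/j)\,\theta(x^{j-1}).\tag{11}$$

Let $\bar x$ be an accumulation point of $\{x^j\}$ or of $\{y^j\}$. Fix $i$ and $s=\pm2^{-l}$ with $\bar x_i+s>0$. Far enough along a subsequence converging to $\bar x$, the translates by $se^i$ are positive and are examined in Step 3. Their $\theta$-values are thus at least $\theta_*$, and so $\theta(\bar x+se^i)\ge\theta_*$. By Lemma 2.1(b),

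$$\theta(\bar x)=\theta_*\quad\Longrightarrow\quad\bar x\text{ is B-stationary}.\tag{12}$$

This proves (a).

If $\theta_*=0$, then (b) follows from (11). If $\theta_*>0$, the first stopping test in Step 2 can hold only finitely often. Hence $\|w_{\mu_j,c_j}(y^j)\|\le\delta$ for all large $j$. Since $c_j\ge j$, Proposition 3.3 together with (2) and (11) gives $\min(y^j,g_{\mu_j}(y^j))\to0$.

Let $y^j\to y$ along a subsequence on which $\mu_j=\mu$. We may assume that $I_f(y^j)=\alpha$ is constant. Then $\alpha$ is active at $y$, $\theta(y)\ge\theta_*>0$, and $\min(y,\nabla\theta_{\mu,\alpha}(y))=0$. Proposition 3.2 now proves (b).

For (c), consider the values $\mu=2^{-m}$ with $(1+\mu)\theta_*<t$. Each occurs infinitely often, and by (11) the sequence $\{y^j:\mu_j=\mu\}$ eventually lies in the compact set $L_t$. It therefore has an accumulation point $y_\mu\in L_t$ with

$$\theta_*\le\theta(y_\mu)\le(1+\mu)\theta_* .$$

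By (b), $y_\mu$ is $\mu$-reversing. As $m\to\infty$, a subsequence of these points converges to some $\bar x$ with $\theta(\bar x)=\theta_*$. The accumulation points of $\{y^j\}$ form a closed set, so $\bar x$ is one of them. By (12), it is a trap. □

**The class of trap-free functions.** The following conditions exclude a trap and do not involve the weights.

**Proposition 5.5.** *If $y$ is $\mu$-reversing, then $y$ is not FB regular, and $G(y)$ is neither empty nor a $P_0$-matrix. Consequently, a nonsolution $x$ is not a trap if at least one of the following holds:*

(a) *$x$ is $s$-regular or, more generally, is not B-stationary;*

(b) *all $y\ge0$ near $x$ are FB regular;*

(c) *$x$ satisfies* (P).

*Proof.* Let $\alpha$ and $z$ be as in (5). Since $H(y)\neq0$, we have $z\ne0$. The support of $z$ lies in the index set of $G(y)$, and $z_i[\nabla f(y)z]_i<0$ on that support. This proves the assertion about $G(y)$.

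Next put $\tilde z=z+\tau\sum_{i\notin\alpha}H_i(y)e^i$ with $\tau>0$. This vector has exactly the sign pattern of $H(y)$. For small $\tau$, the strict inequalities (5) persist with $\tilde z$ in place of $z$. So $y$ is not FB regular.

Under (b) or (c), there are thus no reversing points near $x$. Case (a) follows from the definition of a trap and Lemma 2.1(a). □

We can now state the main result.

**Theorem 5.6.** *Let $f$ be continuously differentiable and $x^0\in\Omega$. Suppose that, for some $t>\theta(x^0)$, the set $L_t$ is bounded and contains no trap. The absence of traps is guaranteed if each nonsolution in $L_t$ satisfies at least one of the conditions of Proposition 5.5. Then $S\ne\emptyset$, and Algorithm II either stops at a solution or generates a bounded sequence $\{x^j\}$ with*

$$\theta(x^j)\to0,\qquad\operatorname{dist}(x^j,S)\to0 .$$

*Proof.* In an infinite run, the points $x^j$ stay in the compact set $L_t$, and $\theta_*\le\theta(x^0)<t$. By Theorem 5.4(c), $\theta_*=0$. So $\{x^j\}$ has accumulation points, and all of them lie in $S$. □

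The two classical guarantees also hold for Algorithm II without any boundedness assumption. By Theorem 5.4(a), every $s$-regular accumulation point of $\{x^j\}$ is a solution. By Theorem 5.4(b) and Proposition 5.5, if $f$ is FB regular, then for each $\mu$ every accumulation point of $\{y^j:\mu_j=\mu\}$ is a solution.

Traps are closely related to local minimizers, and for nondegenerate linear problems the two notions coincide.

**Proposition 5.7.** *A nonsolution that is a strict local minimizer of $\theta$ on $\mathbb R^n_+$ is a trap. Conversely, if $f$ is affine and all principal minors of $\nabla f$ are nonzero, every trap is a strict local minimizer.*

*Proof.* Let the nonsolution $\bar x$ be the unique minimizer of $\theta$ on a compact neighborhood $N$ in $\mathbb R^n_+$. It is B-stationary by (1). Let $y_\mu$ minimize $\theta_\mu$ on $N$. By (2), $\theta(\bar x)\le\theta(y_\mu)\le(1+\mu)\theta(\bar x)$, so $y_\mu\to\bar x$ as $\mu\downarrow0$. For small $\mu$, the point $y_\mu$ is a local minimizer of $\theta_\mu$ on $\mathbb R^n_+$. By Proposition 3.1, it is also a local minimizer of each active piece. By Proposition 3.2 it is $\mu$-reversing, so $\bar x$ is a trap.

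For the converse, let $\bar x$ be a trap and put $q_\alpha(x)=\frac12\sum_{i\in\alpha}f_i(x)^2+\frac12\sum_{i\notin\alpha}x_i^2$. This quadratic has gradient $u_\alpha$, and it is strictly convex by the assumption on the minors. By B-stationarity, $\bar x$ is its unique minimizer on $\mathbb R^n_+$ whenever $\alpha$ is active at $\bar x$. For $y\ge0$ near $\bar x$, the set $\alpha=I_f(y)$ is active at $\bar x$. If $y\ne\bar x$, then $\theta(y)=q_\alpha(y)>q_\alpha(\bar x)=\theta(\bar x)$. □

## 6. Examples

The first example shows that Theorem 5.6 reaches beyond the $s$-regular and FB regular classes together.

**Example 6.1.** Let $f(x)=(1-x_2,\ 3-x_1)$. Then $S=\{(0,0),(3,1)\}$. The level sets are bounded because $H_1(x)\le1-x_2$ and $H_2(x)\le3-x_1$. We have

$$u_\emptyset=(x_1,x_2),\quad u_{\{1\}}=(0,\,2x_2-1),\quad u_{\{2\}}=(2x_1-3,\,0),\quad u_{\{1,2\}}=(x_1-3,\,x_2-1).$$

For $\alpha=\emptyset$ and $\alpha=\{1,2\}$, weak stationarity gives the two solutions. For $\alpha=\{2\}$, it requires $x_1=\frac32\le1-x_2$, which is impossible. For $\alpha=\{1\}$, it gives the segment

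$$\Sigma=\{(x_1,\tfrac12):\tfrac12\le x_1\le\tfrac52\},$$

on which $\theta=\frac14$.

No point of $\Sigma$ is $s$-regular, by Lemma 2.1(a). None is FB regular, since $H>0$ there and $\nabla f\,e=-e$. Near the points with $\frac12<x_1<\frac52$ we have $\theta=\frac12(1-x_2)^2+\frac12x_2^2$, so these points are even local minimizers of $\theta$. The original algorithm can stall at them. With $\zeta=3$, $\delta=1$, and $x^0=(1,\frac12)$, we get $w_{0,c}(x^0)=(\frac57,-\frac27)$ for every $c$, and the iterate never moves.

Nevertheless, there is no trap. At $(\frac52,\frac12)$ the set $\{1,2\}$ is active and $u_{\{1,2\}}<0$, so this point is not B-stationary. Near any other point of $\Sigma$, the block $G(y)$ is empty or equals $[0]$, so (P) holds. Hence $\operatorname{dist}(x^j,S)\to0$ in Algorithm II from every positive starting point, unless it stops at a solution.

No smooth coercive merit function on $\mathbb R^2$ is free of spurious stationary points here. Indeed, a coercive $C^1$ function with two strict local minimizers has a third stationary point [18, Ch. II, §1].

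The next example shows that the neighborhoods in Proposition 5.5(b) and (c) are needed.

**Example 6.2.** Let $n=1$ and $f(x)=-1-(x-1)^2$. The level sets are bounded and $S=\emptyset$. Every $x\ge0$ other than $1$ is $s$-regular, with $d=-f(x)/f'(x)$. At $x=1$ the derivative vanishes, so this point is FB regular and $G(1)$ is a $P_0$-matrix.

Our last result explains why the merit function is varied. A fixed function $\sum_i\phi(x_i,f_i(x))$ of the usual kind has spurious stationary points for some monotone or $s$-regular problem, already when $n=1$.

**Proposition 6.3.** *Let $\phi:\mathbb R_+\times\mathbb R\to\mathbb R$ be continuous with $\phi(a,0)=0$ for $a\ge0$. Suppose that $\phi$ is positive and differentiable where $a>0>b$. Then there is a $C^1$ function $f:\mathbb R\to\mathbb R$, either strictly increasing or $s$-regular, such that $\theta$ has bounded level sets and $x\mapsto\phi(x,f(x))$ has zero derivative at the nonsolution $x=1$.*

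*Proof.* By the mean value theorem, $\partial_b\phi(1,b)\ne0$ for some $b<0$. Put $m=-\partial_a\phi(1,b)/\partial_b\phi(1,b)$. It suffices to arrange $f(1)=b$ and $f'(1)=m$.

If $m\ge0$, take $f(x)=b+m(x-1)+(x-1)^3$. If $m<0$, take any $C^1$ function with these data such that $f(0)=0$, $f'<0$ everywhere, and $f(x)\to-\infty$ as $x\to\infty$. It is $s$-regular, with $d=-f(x)/f'(x)$. In both cases $|H(x)|\to\infty$ as $x\to\infty$. □

## 7. Some concluding remarks

We have shown that the original positive algorithm always remains in one level set of the residual. We have also shown that a weighted, restarted version approaches the solution set whenever some level set above the starting residual is bounded and contains no trap. Among problems with bounded level sets, this class strictly contains the union of the $s$-regular and FB regular classes.

The results are qualitative: we prove no convergence rate and report no numerical tests. They do not replace methods that use global structure to handle unbounded level sets, such as regularization for $P_0$-functions with a nonempty bounded solution set [5] or proximal perturbation for pseudomonotone problems [1]. We do not know whether the full conclusion of Theorem 5.6 can be obtained without restarts.

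## REFERENCES

[1] S. C. Billups and M. C. Ferris, *QPCOMP: A quadratic programming based solver for mixed complementarity problems*, Math. Programming, 76 (1997), pp. 533–562.

[2] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[3] T. De Luca, F. Facchinei, and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Math. Programming, 75 (1996), pp. 407–439.

[4] J.-P. Dussault, M. Frappier, and J. C. Gilbert, *Polyhedral Newton-min algorithms for complementarity problems*, Math. Programming (2025), doi:10.1007/s10107-025-02219-y.

[5] F. Facchinei and C. Kanzow, *Beyond monotonicity in regularization methods for nonlinear complementarity problems*, SIAM J. Control Optim., 37 (1999), pp. 1150–1161.

[6] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

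[7] F. Facchinei and J. Soares, *A new merit function for nonlinear complementarity problems and a related algorithm*, SIAM J. Optim., 7 (1997), pp. 225–247.

[8] M. C. Ferris, C. Kanzow, and T. S. Munson, *Feasible descent algorithms for mixed complementarity problems*, Math. Programming, 86 (1999), pp. 475–497.

[9] M. R. Hestenes, *Optimization Theory: The Finite Dimensional Case*, Wiley, New York, 1975.

[10] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[11] C. Kanzow, *Strictly feasible equation-based methods for mixed complementarity problems*, Numer. Math., 89 (2001), pp. 135–160.

[12] C. Kanzow and H. Kleinmichel, *A new class of semismooth Newton-type methods for nonlinear complementarity problems*, Comput. Optim. Appl., 11 (1998), pp. 227–251.

[13] C. Kirches, J. Larson, S. Leyffer, and P. Manns, *Sequential linearization method for bound-constrained mathematical programs with complementarity constraints*, SIAM J. Optim., 32 (2022), pp. 75–99.

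[14] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[15] R. D. C. Monteiro, J.-S. Pang, and T. Wang, *A positive algorithm for the nonlinear complementarity problem*, SIAM J. Optim., 5 (1995), pp. 129–148.

[16] J. J. Moré, *Global methods for nonlinear complementarity problems*, Math. Oper. Res., 21 (1996), pp. 589–614.

[17] J.-S. Pang and S. A. Gabriel, *NE/SQP: A robust algorithm for the nonlinear complementarity problem*, Math. Programming, 60 (1993), pp. 295–337.

[18] M. Struwe, *Variational Methods*, 4th ed., Springer, Berlin, 2008.

[19] L. Xiao, W. Zhang, and J. Zhong, *A safeguarded projected-gradient framework for complementarity constrained least squares problems*, preprint, arXiv:2607.20786, 2026.
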